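# Inference of Nondegenerate Stochastic Inversion Transduction Grammars over a Fixed Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that learns stochastic inversion transduction grammars (ITGs) from unaligned, unparsed sentence pairs, allowing arbitrarily many phrasal categories over a fixed vocabulary. It needs a lexicon of high rank, some use of inversion, and rank conditions on phrases of bounded length. For a fixed lexicon and a logarithmic length bound, it is polynomial in the number of categories, the expected derivation size and the inverse singular values. When all rules are allowed and each language has 208 words per word class, almost all grammars meet these conditions, and randomly perturbed grammars are learned in quasi-polynomial time. The main tool is a proof that 25 colours make the ITG permutations of any length linearly independent.

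## 1. Introduction

A synchronous grammar explains a pair of sentences by three hidden objects: an alignment of the words, a tree, and a labelling of the tree with nonterminals. To learn the grammar from a parallel corpus is to recover all three from strings. Inversion transduction grammars (Wu, 1997) are the simplest such grammars with unbounded reordering. They are usually trained by local search, and Mylonakis & Sima'an (2010) describe their learning as an unsolved problem.

Clark (2011) gave an algorithm that identifies a class of ITGs in the limit with polynomial update time. It relies on the transduction being a function, and it gives no bound on the number of random examples needed. That paper closes by proposing a probabilistic model, since a real sentence has many translations.

In this paper we solve the probabilistic problem under nondegeneracy conditions. We tell categories apart by the *word orders* they produce, so the vocabulary need not grow with the grammar. Let the grammar have $P$ word classes, $K$ phrasal categories, vocabularies of size at most $d$, and expected derivation size at most $\Lambda$.

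* **Alignments.** If the lexicon has high rank and the word classes are distinguished by their contexts, then the distribution of sentence pairs determines the distribution of alignments at every length. No further condition on the syntax is needed (Corollary 1).
* **Grammars.** Suppose also that every category used in a straight rule has an inverted rule, and vice versa, and that the categories satisfy a rank condition on phrases of at most $h$ words. Then $(d/\tau)^{O(h)}\,\mathrm{poly}(K,\Lambda,1/\sigma)/\epsilon^2$ examples and operations give $\ell_1$ error $\epsilon$, where $\tau$ and $\sigma$ are lexical and syntactic singular values. The hypothesis is an ITG with real weights (Theorem 4).
* **Typical grammars.** If all rules are allowed and each vocabulary has at least $208P$ words, the conditions hold for almost all parameters with $h=\lfloor\log_2K\rfloor+3$. After an inverse-polynomial random perturbation, any such grammar is learned in quasi-polynomial time (Theorem 2, Corollary 2).
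* **The second language is needed.** Some grammars that we learn in polynomial time have a source language that is, on its own, as hard to learn as parity with noise (Theorem 3).

The first three results include the case $P=1$. There each half of the corpus depends on the syntax only through the number of leaves in a derivation. The pairs nevertheless determine almost every grammar, with any number of categories, up to a change of basis.

## 2. Definitions

Let $\Sigma$ and $\Delta$ be the source and target vocabularies, let $d=\max(|\Sigma|,|\Delta|)$, and let $\lambda$ be the empty string. We write $s_k(M)$ for the $k$th largest singular value of $M$, and $e_i$ for a standard basis vector.

A *stochastic ITG* has a start symbol $S$, a set $\mathcal P$ of $P$ *word classes*, and a set $\mathcal N$ of $K$ *categories*. Its rules have the forms
$$X\to[YZ],\quad X\to\langle YZ\rangle,\quad S\to A,\quad A\to a/b,\quad A\to a/\lambda,\quad A\to\lambda/b,$$
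where $X\in\mathcal N\cup\{S\}$, $Y,Z\in\mathcal P\cup\mathcal N$, $A\in\mathcal P$, $a\in\Sigma$ and $b\in\Delta$. This is Wu's normal form, without the empty pair, after splitting each nonterminal into a lexical and a phrasal part.

A straight rule $[YZ]$, also written $Y\oplus Z$, puts $Y$ before $Z$ in both sentences. An inverted rule $\langle YZ\rangle$, also written $Y\ominus Z$, puts $Y$ first in the source and last in the target. We use $\circ$ for either orientation and $\bar\circ$ for the other. The rule probabilities of each nonterminal sum to one. A derivation from any nonterminal has at most $\Lambda<\infty$ nonterminal nodes in expectation.

The *lexicon* consists of the probabilities $L_A(a,b)$, $\alpha_A(a)$ and $\beta_A(b)$ of the last three kinds of rule, called links, deletions and insertions. We put $L_\theta=\sum_A\theta_AL_A$ and $\mu_A=\alpha_A+L_A\mathbf 1$. The matrix $\mu$ has columns $\mu_A$.

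A *skeleton* is a set of leaves, labelled by word classes and carrying a source order and a target order, that can be built from single leaves by $\oplus$ and $\ominus$. The permutations relating the two orders are the *separable* permutations (Bose et al., 1998). We use two standard facts about them.

* Deleting leaves from a skeleton gives a skeleton.
* A skeleton with at least two leaves has a unique *type* $\circ$ and a unique expression $w_1\circ\cdots\circ w_k$, with $k\ge2$, in which each $w_i$ is a leaf or has type $\bar\circ$.

Repeating this factorisation gives the *decomposition tree*, whose children are listed in source order. A skeleton is *alternating* if this tree is binary.

Erasing the nonterminal names from a derivation gives a *bracketed pair*. Keeping only the leaves, with their words and their two orders, gives an *aligned pair*. The learner sees only the *sentence pair* $(u,v)$. Let $f(w)$ be the probability that a derivation has skeleton $w$, with $f=0$ on permutations that are not separable.

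Let $\mathcal N_\circ$ be the set of categories that have a rule of orientation $\circ$, and let $K_\circ=|\mathcal N_\circ|$. A grammar is *mixed* if, for both orientations, every category on the right of a $\circ$-rule lies in $\mathcal N_{\bar\circ}$.

For $w$ of type $\circ$, the *inside vector* $I(w)\in\mathbb R^{\mathcal N_\circ}$ lists the probabilities that the categories derive $w$. We put $\bar I(w)=(I(w),f(w))$, and $I(A)=e_A$ for a leaf. In a mixed grammar the $\circ$-rules form a bilinear map $B_\circ$ with arguments in $\mathbb R^{\mathcal P\cup\mathcal N_{\bar\circ}}$ and values in $\mathbb R^{\mathcal N_\circ}$. Adding an output coordinate for $S$ gives $\bar B_\circ$. Let $J_\circ:\mathbb R^{\mathcal N_\circ}\to\mathbb R^{\mathcal N_{\bar\circ}}$ keep the common coordinates. Then
$$\bar I(w)=\sum_{w=w_1\circ w_2}\bar B_\circ\big(I^\circ(w_1),I^\circ(w_2)\big),\tag{1}$$
where $I^\circ(w_i)$ is $J_\circ I(w_i)$ if $w_i$ has type $\circ$, and is $I(w_i)$ otherwise.

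Our hypotheses have the same form, with arbitrary real entries in the lexicon, the rules $S\to A$, and the maps $\bar B_\circ$ and $J_\circ$. They are weighted ITGs with $K_\oplus+K_\ominus$ categories. A *change of basis* in $\mathbb R^{\mathcal P}$, $\mathbb R^{\mathcal N_\oplus}$ or $\mathbb R^{\mathcal N_\ominus}$ preserves the weight of every bracketed pair.

For an example, take Clark's translation from prefix to postfix notation. It has a class $O$ of operators and a class $D$ of operands, each word translating as itself. The rules are $S\to D$, $S\to\langle OC'\rangle$, $C\to\langle OC'\rangle$, and $C'\to[YZ]$ for $Y,Z\in\{C,D\}$. This grammar is mixed.

## 3. Principles

We recover the alignment first, then the lexicon, and then the syntax.

### 3.1. Colours determine alignments

Colour the leaves of a skeleton, so that every source and target position has a colour. A permutation *fits* the colouring if it sends each source position to a target position of the same colour. The colouring is *tight* if only one separable permutation fits it.

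**Lemma 1.** *The leaves of any skeleton have weights $\omega\in\{-2,\dots,2\}$ with the following property. Let $t$ be a $\oplus$-node of the decomposition tree with $n$ leaves, and let $0<k<n$. Let $U$ be the first $k$ leaves of $t$ in source order, and $V$ its last $k$ leaves in target order. Then $\omega(U)>\omega(V)$.*

*Proof.* Each $\oplus$-node creates an opening token and a closing token. Tokens move down to the leaves as follows.

* A $\oplus$-node sends all its opening tokens to its first child and all its closing tokens to its last child.
* A $\ominus$-node sends an opening token created by its parent to its first child, and an older opening token to its last child. For closing tokens, first and last are exchanged.

By induction from the root, a $\oplus$-node receives at most one token, and each of its children receives at most two, of the same kind. Let $\omega$ count opening tokens minus closing tokens.

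The tokens in $t$ are the pairs created within $t$, together with at most one foreign token. In each pair the opening token precedes the closing token in both orders. So each pair contributes at least $0$ to $\omega(U)$ and at most $0$ to $\omega(V)$.

Some pair contributes $1$ to $\omega(U)$. Let $t'$ be the lowest node containing source leaves $k$ and $k+1$ of $t$. Its first child lies in $U$ and its last child is disjoint from $U$. If $t'$ is a $\oplus$-node, its own pair will do. Otherwise take the pair of its parent. The opening token lies in an earlier sibling of $t'$ or in the first child of $t'$, and hence in $U$. Symmetrically, the closing token lies outside $U$.

Finally, let a foreign opening token rest at the leaf $z$. It entered the first child of every $\oplus$-node on its way, so no leaf of $t$ precedes $z$ in both orders. It can lower $\omega(U)-\omega(V)$ only if $z\in V\setminus U$. Since $|U|=|V|$, there would then be a leaf in $U\setminus V$. That leaf precedes $z$ in both orders, a contradiction. A foreign closing token is treated symmetrically. □

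Reversing the target order exchanges $\oplus$ and $\ominus$. So there are also weights $\omega'$ under which, in each $\ominus$-node, a nonempty proper source prefix outweighs the target prefix of the same length. We call $(\omega,\omega')$ the *standard colouring*. It uses at most 25 colours.

**Theorem 1.** *The separable permutations of length $n$ can be ordered so that the $0/1$ matrix recording whether $\pi'$ fits the standard colouring of $\pi$ is unitriangular. Hence they act linearly independently on $(\mathbb R^{25})^{\otimes n}$ by permuting the factors. The standard colouring of an alternating skeleton is tight.*

*Proof.* Let $\pi'$ fit the standard colouring of $\pi$. Traverse both decomposition trees in preorder, and suppose that the current nodes $t$ and $t'$ occupy the same source and target positions. By symmetry, let $t$ have type $\oplus$.

If $t'$ had type $\ominus$, it would match a proper source prefix to a target suffix, contrary to Lemma 1. So it has type $\oplus$. At each boundary between children of $t'$, the source and target prefixes have the same multiset of colours. Such a boundary cannot lie strictly inside a child of $t$, since subtracting the earlier children of $t$ would contradict the property of $\omega'$.

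Thus either $t'$ has fewer children than $t$, or their children occupy the same positions and the traversal continues. If $\pi'\ne\pi$, the preorder list of numbers of children is therefore lexicographically smaller for $\pi'$. This gives the order. It also gives tightness, because no internal node has fewer than two children.

Lastly, the entry of the operator of $\pi'$ at the two colour sequences of $\pi$ is $1$ if $\pi'$ fits and $0$ otherwise. This gives independence. □

We need two further families of tight colourings.

First, add one or two leaves with new colours to an alternating skeleton. The result is tightly coloured, because deleting those leaves preserves separability.

Second, let a *context* $c$ be an alternating skeleton with one leaf replaced by a hole $\square$, and let $c[w]$ be the result of filling the hole with $w$. For alternating $w_1,w_2,w_3$, colour $c[w_1\circ w_2\circ w_3]$ using the four standard colourings on disjoint palettes. A separable permutation that fits must preserve the three blocks, and so agrees with each $w_i$. After the union of the blocks is contracted, it agrees with $c$. So 100 colours suffice. The same holds with fewer factors or with no context.

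### 3.2. Words simulate colours

*Probes* are vectors $x_\kappa\in\mathbb R^\Sigma$ and $y_{\kappa,A}\in\mathbb R^\Delta$, for colours $\kappa\le100$, such that
$$x_\kappa^\top\alpha_A=0,\qquad x_\kappa^\top L_A\,y_{\kappa',A'}=\mathbf 1[\kappa=\kappa',\,A=A'].\tag{2}$$
They *avoid* $b$ if also $x_\kappa^\top L_A(\cdot,b)=0$ for all $\kappa$ and $A$.

Let $w$ be a coloured skeleton with $n$ leaves, whose $i$th source leaf has colour $\kappa_i$, class $A_i$ and target position $\pi(i)$. Define
$$t_w(u,v)=\mathbf 1[|u|=|v|=n]\prod_i x_{\kappa_i}(u_i)\,y_{\kappa_i,A_i}(v_{\pi(i)}).$$

**Lemma 2.** *$\mathbb E\,t_w$ is the sum of $f(w')$ over the skeletons $w'$ that fit the colouring and have the same classes as $w$ in target order. For a tight colouring, $\mathbb E\,t_w=f(w)$.*

*Proof.* Fix a skeleton, and fix which leaves are links, deletions and insertions. The sum over words then factors over the leaves. A deletion gives the factor $0$. Without deletions, equal lengths leave no room for insertions. Each link gives the indicator in (2). □

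To find probes without knowing the lexicon, we use two matrices. Their rows are the pairs $(u,u')$ with $|uu'|\le h$, and their columns are the words $a\in\Sigma$. The entry of $M$ is the probability that the source is $uau'$. The entry of $M_b$ is the expectation of the indicator of that event times the number of occurrences of $b$ in the target.

**Lemma 3.** *There are matrices $F$ and $F_b$ with $P$ columns and entries at most $3\Lambda^3$ such that*
$$M=F\mu^\top,\qquad M_b=F\,[L_A(a,b)]_{A,a}+F_b\,\mu^\top.$$

*Proof.* Let $F[(u,u'),A]$ be the expected number of leaves of class $A$ for which the earlier leaves produce the source string $u$ and the later ones produce $u'$. Define $F_b$ in the same way, weighting each leaf by the number of $b$'s produced by the other leaves. Given the skeleton, the leaves choose their words independently, and both identities follow.

If a derivation has $n$ leaves, then $n^2=n+2\sum n_{\rm left}n_{\rm right}$, summed over its binary nodes. So $\mathbb E\,n^2\le3\Lambda^3$, which bounds the entries. □

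Thus $M$ and $M_b$ reveal $x^\top L_A$, up to a change of basis, for every $x$ orthogonal to the $\mu_A$. This is enough to build probes, and the probes then give the whole lexicon.

Let $w[i,j,A]$ be $w$ with a leaf of class $A$ added in source gap $i$ and target gap $j$. For alternating $w$ with at most $h$ leaves, put
$$H^{\rm s}[(w,i),A]=\sum_jf(w[i,j,A]),\qquad H^{\rm t}[(w,j),A]=\sum_if(w[i,j,A]).$$
Let $t_w^{i,a}$ be the statistic that requires an extra word $a$ in source gap $i$ and applies $t_w$ to the remaining words. Define $t_w^{j,b}$ for the target, and $t_w^{i,a,j,b}$ for both sides, in the same way.

**Lemma 4.** *For the standard colouring and probes that avoid $b$,*
$$\mathbb E\,t_w^{i,a}=\sum_AH^{\rm s}[(w,i),A]\,\alpha_A(a),\qquad \mathbb E\,t_w^{j,b}=\sum_AH^{\rm t}[(w,j),A]\,\beta_A(b),$$
$$\sum_j\mathbb E\,t_w^{i,a,j,b}=\sum_AH^{\rm s}[(w,i),A]\,L_A(a,b)+\sum_{A,A',j,i',j'}f\big(w[i,j,A][i',j',A']\big)\,\alpha_A(a)\beta_{A'}(b).$$

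*Proof.* In a nonzero term, no probed source word is deleted or linked to the extra word $b$. So the probed words are linked among themselves, and by tightness they form $w$. A single extra word must then be unlinked, and its leaf may have any position in the other order. Two extra words are either linked to each other or both unlinked. □

### 3.3. Inversions determine brackets

A context is *$\circ$-sealing* if the parent of its hole has type $\bar\circ$. In our example, $O\ominus\square$ is $\oplus$-sealing. Let $\mathrm{Out}(c)$ list, for each category, the total probability of deriving $c$ from $S$ with that category unexpanded at the hole.

**Lemma 5.** *If $c$ is $\circ$-sealing and $w$ has type $\circ$, then $f(c[w])=\mathrm{Out}(c)\cdot I(w)$.*

*Proof.* It suffices to show that the leaf set $U$ of $w$ is a node in every derivation of $c[w]$. Suppose it is not. Then some child $V$ of the lowest node containing $U$ meets $U$, and neither set contains the other.

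Take $\circ=\oplus$, by symmetry. The sets $U\cap V$ and $U\setminus V$ are intervals in both orders, so they split $w$, and the split must be straight. Hence $V\setminus U$ adjoins $U$ on the same side in both orders. In one of the orders that side is occupied by the sibling of the hole, which therefore shares a leaf with $V\setminus U$. In the other order the sibling lies on the opposite side of $U$, a contradiction. □

Let $H_\circ=[f(c[w])]$, where $c$ ranges over $\circ$-sealing contexts and $w$ over alternating skeletons of type $\circ$, each with at most $h$ leaves. If $H_\circ$ has rank $K_\circ$, Lemma 5 lets us measure inside vectors of type $\circ$ in some basis.

If none of $w_1,w_2,w_3$ has type $\circ$, then (1) gives
$$\bar I(w_1\circ w_2)=\bar B_\circ(Iw_1,Iw_2),\qquad \bar I(w_1\circ w_2\circ w_3)=R_\circ(J_\circ)(Iw_1,Iw_2,Iw_3),\tag{3}$$
where
$$R_\circ(E)(x,y,z)=\bar B_\circ(EB_\circ(x,y),z)+\bar B_\circ(x,EB_\circ(y,z)).$$
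The first equation gives $\bar B_\circ$. The two types are measured in unrelated bases, so $J_\circ$ is still unknown. The second equation is linear in it.

That equation may have many solutions, but the next lemma implies that they all give the same aligned pairs. It is a quantitative form of the pentagon argument by which fourfold products vanish in an anti-associative algebra (Markl & Remm, 2015).

Drop the subscript $\circ$. Let $B^{(k)}$ be the sum, over binary trees with $k$ leaves, of the composition with $\bar B$ at the root, $B$ at the other internal nodes, and $E$ on every internal edge. For a multilinear map, let $\|\cdot\|_*$ be the largest sum of absolute coefficients in an output coordinate. This norm is submultiplicative under composition.

**Lemma 6.** *Let $\Gamma\ge1$, $\|\bar B\|_*\le2$, $\|E\|_*\le\Gamma$ and $\|R(E)\|_*\le\zeta\le(16\Gamma)^{-8}$. Then $\sum_{k\ge3}2^k\|B^{(k)}\|_*=O(\Gamma^8\zeta)$.*

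*Proof.* We have $B^{(3)}=R(E)$. List the five compositions with four leaves cyclically:
$$((12)3)4,\quad(1(23))4,\quad1((23)4),\quad1(2(34)),\quad(12)(34).$$
The sum of two neighbours is $R(E)$ composed with one $E$ and one bilinear map, so it has norm at most $2\Gamma\zeta$. The cycle is odd, so twice any one composition is an alternating sum of these five sums. Each composition therefore has norm at most $5\Gamma\zeta$.

Now take a tree with $j\ge3$ internal nodes. Repeatedly remove a minimal subtree with at least three remaining internal nodes. Each such subtree has at most five, and contains a connected triple. At most two nodes are left at the end, so we obtain at least $j/7$ disjoint triples. The composition thus has norm at most $(2\Gamma)^j(5\Gamma\zeta)^{\lceil j/7\rceil}$.

There are at most $4^j$ such trees. Hence the terms with $k\ge4$ sum to at most $14\sum_{q\ge1}\big((16\Gamma)^7\,5\Gamma\zeta\big)^q$. □

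## 4. Algorithm

The learner receives $m$ independent sentence pairs and the numbers $P$, $K_\oplus$, $K_\ominus$ and $h$. Hats denote estimates. Algorithm 1 builds the probes, and Algorithm 2 solves the equations of Section 3.

> **Algorithm 1** (Probes)
>
> 1. Let $ZDU^\top$ be the rank $P$ truncated singular value decomposition of $\hat M$, and put $W=D^{-1}Z^\top$.
> 2. Let $\hat\mu_A$ be column $A$ of $U$, and put $\hat L_A(a,b)=(W\hat M_b)[A,a]$.
> 3. For each $b\in\Delta$:
>    * Let $\mathcal X_b$ be the orthogonal complement of the $3P$ vectors $\hat\mu_A$, $\hat L_A\mathbf 1$ and $\hat L_A(\cdot,b)$.
>    * Draw uniform unit vectors $x_1,\dots,x_{100}\in\mathcal X_b$, and let $Y$ have the columns $\hat L_A^\top x_\kappa$. Do this $m$ times and keep the draw with the largest $s_{100P}(Y)$.
>    * Let the $y_{\kappa,A}$ be the columns of $Y(Y^\top Y)^{-1}$.

> **Algorithm 2** (Grammar)
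>
> 1. Run Algorithm 1. Below, $\hat f(w)$ is the sample mean of $t_w$ for a tight colouring from Section 3.1, extended linearly to formal combinations of skeletons.
> 2. Solve the equations of Lemma 4 by least squares, first for $\alpha$ and $\beta$, then for $L$. Give $S\to A$ the weight $\hat f(A)$.
> 3. For each $\circ$, let $Z_\circ D_\circ U_\circ^\top$ be the rank $K_\circ$ truncated decomposition of $\hat H_\circ$. Put $q_{\circ,k}=\sum_wU_\circ[w,k]\,w$. For $w$ of type $\circ$, put
> $$\rho_\circ(w)=\Big(D_\circ^{-1}Z_\circ^\top\big(\hat f(c[w])\big)_c\,,\ \hat f(w)\Big).$$
> 4. For each $\circ$, let $x,y,z$ range over the single leaves and the $q_{\bar\circ,k}$, which serve as basis vectors.
>    * Take $\rho_\circ(x\circ y)$ as the value of $\bar B_\circ$ at $(x,y)$. Let $\hat R_\circ$ be the resulting map in (3).
>    * Take as $J_\circ$ the minimiser of $\sum_{x,y,z}\|\hat R_\circ(J)(x,y,z)-\rho_\circ(x\circ y\circ z)\|^2+\|J\|_F^2/m$.
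> 5. Return the resulting weighted ITG.

We count arithmetic operations. As is usual for spectral methods, we treat singular value decomposition and the drawing of unit vectors as exact polynomial-time steps.

## 5. Learnable class

Let $h\ge1$ and $0<\tau,\sigma\le1$. A grammar is *$(h,\tau,\sigma)$-nondegenerate* if it satisfies three conditions.

* **(R1)** $s_P(\mu)\ge\tau$, and $s_{104P}(L_\theta)\ge\tau$ for every unit vector $\theta$.
* **(R2)** $s_P(M)$, $s_P(H^{\rm s})$ and $s_P(H^{\rm t})$ are at least $\sigma$.
* **(R3)** The grammar is mixed, and $s_{K_\circ}(H_\circ)\ge\sigma$ whenever $K_\circ>0$.

It is also *rigid* if $\|R_\circ(E)\|_F\ge\sigma\|E\|_F$ for all $E$ and both orientations. Rigidity is needed only to recover brackets.

Condition (R1) does not involve $K$ or $h$. It holds, for example, if each class has $104P$ words of its own, each with its own translation. With that many operators and operands, our example is nondegenerate with $h=3$.

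To measure the size of the class, we use the bounded-density model of smoothed analysis (Beier & Vöcking, 2006). Allow every rule, and fix a class $A_1$ and a target word $b_1$. Call $S\to A_1$, $C\to\langle A_1A_1\rangle$ and $A\to\lambda/b_1$ the *slack* rules. In a *$\phi$-smoothed* grammar, the other rule probabilities are independent random variables with densities at most $\phi$. The slack rules take the remaining probability, and the result is always a grammar with size bound $\Lambda$.

For instance, take any grammar with size bound $\Lambda/2$ and any $0<\gamma\le1/(2\Lambda)$. Multiply each non-slack probability by $1-\gamma$. Then add uniform noise from $[0,\gamma/r]$, where $r$ is the number of possible rules of its nonterminal.

The following estimates are standard. Part (b) is the distance-to-a-hyperplane argument, as in Sankar et al. (2006).

**Lemma 7.**

*(a) Let $p$ be a nonzero integer polynomial of degree at most $D$ in independent variables with densities at most $\phi$. For $0<t\le1$, $\Pr(|p|<t^D)\le2D\phi t$.*

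*(b) Let some variables form independent groups, each with joint density at most $\Phi$ on a unit cube. Let each row of an $n\times n$ matrix $Y$ be affine in its own set of at most $D$ variables. Suppose that the inner product of any row with any unit vector has a linear part of norm at least $s>0$. The coefficients and $s$ may depend on variables that belong to no row. Then $\Pr(s_n(Y)\le ts)\le2(nD)^{3/2}\Phi t$.*

*Proof.* (a) Write $p=p_1\xi^k+\cdots$ as a polynomial in one variable $\xi$. Then $|p|\ge|p_1|t^k$ unless $\xi$ is within $t$ of one of the $k$ roots. Apply induction to $p_1$.

(b) On this event, some row is within $\sqrt n\,ts$ of the span of the others. Take its inner product with a unit normal to the others. Some variable has coefficient at least $s/\sqrt D$ in absolute value. With all other variables fixed, it must lie in an interval of length $2t\sqrt{nD}$. Sum over the $nD$ choices of row and variable. □

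**Theorem 2.** *Let $P,K\ge1$ and $|\Sigma|,|\Delta|\ge208P$, and allow every rule.*

*(a) Lebesgue almost every grammar of finite expected size is nondegenerate and rigid for some $\tau,\sigma>0$, with $h=\lfloor\log_2K\rfloor+3$.*

*(b) Let $\nu=dK\phi/\delta$. With probability at least $1-\delta$, a $\phi$-smoothed grammar is nondegenerate and rigid with $h=O(\log^22K)$, $\tau=\nu^{-O(1)}$ and $\sigma=\nu^{-O(\log^32K)}$.*

*Proof.* We prove (b), and obtain (a) at the end. Call a square matrix *good* if its least singular value is at least $\nu^{-O(1)}$ outside an event of probability $\nu^{-c}$, for any fixed $c$. Almost surely all rules have positive probability, so the grammar is mixed.

*Lexicon.* Let $r=104P$, and restrict $L_\theta$ to $r$ rows and $2r$ columns. For fixed unit vectors $\theta$ and $x$, the coordinates of $x^\top L_\theta$ are independent, with densities at most $\phi\sqrt{Pr}$. So $\|x^\top L_\theta\|\le2t$ has probability at most $(4t\phi\sqrt{Pr})^{2r}$.

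Nets of mesh $t/(2\sqrt P)$ on the two spheres give at most $(6\sqrt P/t)^{P+r}$ pairs. Since $P+r\le3r/2$, a union bound gives $s_r(L_\theta)\ge t=\nu^{-O(1)}$ for all unit $\theta$. Any $P$ rows of $\mu$ form a good matrix by Lemma 7(b). This proves (R1).

*Word classes.* The part of $M$ for two-word sources is $\mu F_2\mu^\top$, for a $P\times P$ matrix $F_2$. The entry $F_2[A,A']$ is the probability of $S\to[AA']$ plus a term that involves none of these $P^2$ probabilities. The same is true of the rows of $H^{\rm s}$ and $H^{\rm t}$ given by a single leaf and the gap after it. All three matrices are good, which gives (R2).

*Rigidity.* Fix $\circ$, and let $\Psi_y$ be the $K\times K$ matrix of $B_\circ(\cdot,y)$ on $\mathbb R^{\mathcal N}$. For a category $C$, the matrix $\Psi_{e_C}$ is good. Put
$$y=e_{A_1}-\Psi_{e_C}^{-1}B_\circ(e_{A_1},e_C),$$
so that $B_\circ(y,e_C)=0$ and $\|y\|\le\nu^{O(1)}$. The matrix $\Psi_y$ is $\Psi_{e_{A_1}}$ plus a matrix independent of it, and so is good. For $x\in\mathbb R^{\mathcal N}$, the category coordinates of $R_\circ(E)(x,y,e_C)$ are $\Psi_{e_C}E\Psi_yx$. This gives rigidity.

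*Categories.* Suppose that $K$ alternating skeletons $w$ of type $\circ$ have inside vectors forming the matrix $X$. With the contexts $w\mathbin{\bar\circ}\square$, they give the submatrix $X^\top\Omega X$ of $H_\circ$. Here $\Omega$ is a $K\times K$ matrix of start rule probabilities, and is good. It remains to bound $s_K(X)$.

The *heap grammar* has categories $C_1,\dots,C_K$ and rules
$$C_1\to A_1\circ A_1,\qquad C_{2i}\to C_i\circ A_1,\qquad C_{2i+1}\to A_1\circ C_i,$$
each orientation having probability $1/2$. Each $C_i$ derives a single tree shape, and these shapes are distinct. Let $w_i$ be the alternating skeleton of type $\circ$ with the $i$th shape. It has at most $\lfloor\log_2K\rfloor+2$ leaves.

For these skeletons, $X$ is diagonal and invertible in the heap grammar. So $\det X$ is a nonzero integer polynomial in the non-slack probabilities. If $K\le16$, Lemma 7(a) finishes the proof of (b).

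Otherwise let $k=\lceil\log_2K\rceil$, so that $2k+4\le K$. Put $z_1=A_1\oplus A_1$ and $z_{i+1}=z_i\circ A_1$, with alternating orientations, up to $z_{2k+4}$. The vectors $I(z_i)$ depend only on non-slack rules that have $A_1$ as a child, and a suitable choice of these rules gives $I(z_i)=e_i$. So the $k+2$ vectors of each type have a maximal minor that is a nonzero integer polynomial of degree $O(k^2)$. By Lemma 7(a), both minors are at least $\nu^{-O(k^2)}$ in absolute value with high probability. We condition on these rules.

For each $z_i$ of type $\bar\circ$, let $\Psi_i$ be the matrix of $B_\circ(\cdot,I(z_i))$ on $\mathbb R^{\mathcal N}$. For fixed $\circ$, $C$ and $C'$, the $k+2$ entries $\Psi_i[C,C']$ lie in $[0,1]$ and form a linear image of the probabilities of the rules $C\to C'\circ C''$. These groups of entries are independent. By the bound on the minors, each has joint density at most $\Phi=\nu^{O(k^2)}$.

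Now start with the single skeleton $z_1$. At step $j=1,\dots,k+1$, suppose the current skeletons have type $\bar\circ$. Choose two $z_i$ of that type that no earlier step has chosen. Form all the skeletons $w\circ z_i$ with $w$ current, and keep $n_j=\min(2^j,K)$ of them. They are alternating, and their inside vectors $\Psi_iI(w)$ form a matrix $X_j$.

The top $n_j$ rows of $X_j$ satisfy Lemma 7(b), with $D=2K$ and with $s$ the least singular value of $X_{j-1}$. Each step therefore loses a factor of at most $\nu^{O(k^2)}$. The matrices $X_k$ and $X_{k+1}$ serve for the two types, and their skeletons have $O(k^2)$ leaves. This proves (b).

For (a), the positive parameter vectors of finite expected size form an open set. Cover it by countably many small boxes. The uniform distribution on each box is smoothed, so (R1), (R2) and rigidity hold almost everywhere. Condition (R3) holds with the stated $h$ wherever the two matrices $\Omega$ and the two heap matrices $X$ are invertible. □

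The class also contains grammars whose source language is hard to learn. In *parity with noise*, one must find $s\in\{0,1\}^n$ from examples $(x,\,s\cdot x+e \bmod 2)$, where $x$ is uniform and $e=1$ with probability $1/4$. We adapt the encoding of Kearns et al. (1994).

**Theorem 3.** *For $n\ge2$ a power of two and $s\in\{0,1\}^n$, there are grammars $G_s$ over one fixed lexicon, with $K,\Lambda=O(n)$, that are $(O(\log n),\Omega(1),n^{-O(1)})$-nondegenerate. Suppose a polynomial-time algorithm, given only source sentences of $G_s$, outputs with probability $2/3$ a circuit computing their probabilities to $\ell_1$ error $1/100$. Then parity with noise is solvable in randomised polynomial time.*

*Proof.* Use three classes $A_1$, $\mathsf 0$ and $\mathsf 1$. Each has 312 equally likely words of its own, which translate as themselves. Take the heap grammar on $C_1,\dots,C_{4n-1}$. Identify its $2n$ deepest indices $j$ with the pairs $(i,p)\in\{1,\dots,n\}\times\{0,1\}$, and add a category $Q_j$ for each. Below, every $\circ$ is a uniformly random orientation and bits are added modulo 2.

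With probability $1/n$, the category $Q_j=Q_{i,p}$ rewrites as $C_j\circ A_1$. Otherwise it draws a uniform bit $x$ and rewrites as $x\circ Q_{i+1,\,p+xs_i}$. When $i=n$, the second child is instead the class $p+xs_n+e$. The start symbol rewrites

* with probability $1/2$, as $[A_1Q_{1,0}]$;
* with probability $1/4$, as a uniform choice among all $C_i\circ C_i$ and $C_j\circ Q_j$;
* with probability $1/4$, as $[AA]$ for a uniform class $A$.

Condition (R1) is immediate, the last group of rules gives (R2), and the grammar is mixed. In $H_\circ$, take the columns $w_i$ and the alternating skeletons with the shapes of $C_j\circ A_1$. Take the rows $\square\mathbin{\bar\circ}w_i$ and $w_j\mathbin{\bar\circ}\square$. This submatrix consists of triangular blocks of size at most two, with diagonal entries at least $n^{-O(1)}$. This gives (R3).

Source sentences can be simulated from parity examples. All the deepest $C_j$ have the same source distribution. So the first start rule yields a parity example, possibly cut short and followed by words independent of $s$. In $C_j\circ Q_j$ the bit $p$ is uniform and invisible in the source, so any final bit is uniform. The other rules do not involve $s$.

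Complete parity examples have total probability at least $1/8$. Given $x$, choose random words for it and predict the final class to which the circuit gives more weight. For uniform $x$, this differs from $s\cdot x$ with probability at most $16/100$. The predictions at $x$ and $x+e_i$ then sum to $s_i$ with probability at least $0.68$, and a majority vote finds $s$. □

## 6. Correctness

We first show that small errors in the rules do not accumulate over long derivations.

**Lemma 8.** *Change the rule weights of a stochastic ITG, possibly adding rules with more than two children. Suppose that for each nonterminal the sum over its rules of $2^k|\text{change}|$ is at most $\xi\le1/(4\Lambda^2)$, where $k$ is the number of nonterminal children. Then the weights of derivations change by at most $2\xi\Lambda$ in $\ell_1$.*

*Proof.* Replace each change by its absolute value. It suffices to show that the total weight is then at most $1+2\xi\Lambda$. Let $t_X$ be the original expected size from $X$, and put $z_X=1+2\xi t_X\le2$. The sum, over the rules of $X$, of the weight times the product of $z$ over the children is at most
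$$1+2\xi(t_X-1)+4\xi^2\Lambda^2+\xi\le z_X.$$
By induction on height, the total weight from $X$ is at most $z_X$. □

**Theorem 4.** *There is an absolute constant $c$ with the following property. Let $G$ be $(h,\tau,\sigma)$-nondegenerate, let $0<\epsilon,\delta<1$, and put*
$$N=(d/\tau)^h\,\frac{(K+1)\Lambda}{\sigma\delta}.$$
*Given $m\ge N^c/\epsilon^2$ sentence pairs, Algorithm 2 reads them and performs $mN^{O(1)}$ operations. With probability at least $1-\delta$, the weights that its output gives to aligned pairs of all lengths are within $\epsilon$ of their probabilities in $\ell_1$. Hence the same holds for sentence pairs. If $G$ is rigid, it also holds for bracketed pairs.*

*Proof.* Call a quantity *bounded* if it is at most $N^{O(1)}$, and *small* if it is at most $N^{O(1)}/\sqrt m$. The exponents do not depend on $c$, which we choose last.

The algorithm uses only $\hat M$, the $\hat M_b$, and the frequencies of pairs with at most $4h$ words on each side. The number of these statistics is bounded, as is the number of skeletons considered. This gives the running time. Each statistic has variance at most $3\Lambda^3/m$, so with probability $1-\delta/2$ all their errors are small. We assume that they are. These bounds are entrywise, so it does not matter that the probes depend on the sample.

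*Step 1: the basis of word classes.* By (R2), $W$ is bounded. Put $T=WF$, with $F$ as in Lemma 3. Then $T\mu^\top=WM$ differs from $U^\top$ by a small matrix. By (R1), $\|T\|\le2/\tau$ and $\|T^{-1}\|\le2\sqrt P$.

Change basis by $T$, so that $L'_A=\sum_{A'}T_{AA'}L_{A'}$, and mark all quantities in the new basis by primes. Lemmas 2, 4 and 5 and equation (3) are multilinear identities, so they hold in this basis. The matrices $H^{\rm s}$, $H^{\rm t}$ and $H_\circ$ are multiplied blockwise by tensor powers of $T^{-1}$ or its transpose, of order $O(h)$. The singular values in (R2) and (R3) therefore still have bounded inverses.

*Step 2: probes.* A unit vector $x\in\mathcal X_b$ is orthogonal to the columns of $U$, so $x^\top\mu$ is small. By Lemma 3, $x^\top(\hat L_A-L'_A)$ is small. It follows that $x^\top L'_A\mathbf 1$, $x^\top\alpha'_A$ and $x^\top L'_A(\cdot,b)$ are small.

Generate the $x_\kappa$ by normalising standard Gaussian vectors $\tilde x_\kappa\in\mathcal X_b$. With probability at least $3/4$, all of these have norm at most $20\sqrt d$. Fix $\kappa$, condition on the other vectors, and let $\Pi$ project away from their $99P$ columns of $Y$.

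For a unit vector $\theta$ we have $s_{104P}(L'_\theta)\ge\tau/(2\sqrt P)$. Restricting to $\mathcal X_b$ and applying $\Pi$ remove at most $102P$ dimensions. So the map $x\mapsto\Pi\hat L_\theta^\top x$ on $\mathcal X_b$ has $2P$ singular values of at least $\tau'=\tau/(4\sqrt P)$. Hence
$$\Pr\big(\|\Pi\hat L_\theta^\top\tilde x_\kappa\|\le2t\big)\le(2t/\tau')^{2P}.$$
When $\|\tilde x_\kappa\|\le20\sqrt d$, this vector is an $\ell$-Lipschitz function of $\theta$, with $\ell=(d/\tau)^{O(1)}$. Take a net of $(3\ell/t)^P$ values of $\theta$. It shows that the norm exceeds $t$ for every unit $\theta$, except with probability $(12\ell t/\tau'^2)^P$. A suitable $t=(\tau/d)^{O(1)}$ makes this at most $1/400$.

Taking the union over $\kappa$, each draw has $s_{100P}(Y)\ge(\tau/d)^{O(1)}$ with probability at least $1/2$. With probability $1-\delta/2$, the best of the $m$ draws achieves this for every $b$. The probes then have norm $(d/\tau)^{O(1)}$. Up to small errors, they satisfy (2) and avoid $b$ in the primed basis.

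*Step 3: skeleton weights and lexicon.* The expansions in Lemmas 2 and 4 have a bounded number of terms. Each term is a bounded weight times $O(h)$ factors of size $(d/\tau)^{O(1)}$. So both lemmas hold for our probes with small error, and every $\hat f(w)-f'(w)$ that we use is small. By Step 1, least squares recovers $\alpha'$, $\beta'$ and $L'$ with small error.

*Step 4: syntax.* By Lemma 5, $H'_\circ=\mathrm{Out}_\circ I_\circ$, a product of bounded matrices with inner dimension $K_\circ$. Put $g_\circ=I_\circ U_\circ$. Its columns are the inside vectors of the $q_{\circ,k}$. The matrix $D_\circ^{-1}Z_\circ^\top\mathrm{Out}_\circ$ is bounded, and its product with $g_\circ$ is the identity up to a small error. So $g_\circ$ and $g_\circ^{-1}$ are bounded, and $\rho_\circ(w)$ is $(g_\circ^{-1}I'(w),f'(w))$ up to a small error.

In the bases $g_\oplus$ and $g_\ominus$, equation (3) now shows that $\bar B_\circ$ is recovered with small error. It also shows that the true $J_\circ$, which is bounded, has objective value at most $N^{O(1)}/m$. The minimiser does at least as well, so it is bounded and has a small residual.

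Undo all the changes of basis. The hypothesis now differs from $G$ by small amounts, except that $J_\circ$ is replaced by $J_\circ+E_\circ$. Here $E_\circ$ is bounded and $\hat R_\circ(E_\circ)$ is small.

*Step 5: all lengths.* If $G$ is rigid, then $E_\circ$ is small. Lemma 8 then bounds the error on derivations, and hence on bracketed pairs.

In general, expand each occurrence of $J_\circ+E_\circ$ in the weight of a tree as either $J_\circ$ or $E_\circ$. Contract the edges that carry $E_\circ$. The nodes of a contracted cluster all have the same orientation, so rebracketing the cluster does not change the aligned pair. Summing over its bracketings turns a cluster with $k$ children into a $k$-ary rule with weights $B^{(k)}$.

The hypothesis therefore gives aligned pairs the same weights as $G$ with small changes to its rules and with these $k$-ary rules added for $k\ge3$. By Lemma 6, applied to the estimated $\bar B_\circ$, the quantity $\xi$ of Lemma 8 is small. The total error is thus $N^{O(1)}/\sqrt m$, which is at most $\epsilon$ when $c$ is large enough. □

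In particular, the grammars of Theorem 3 are learned from sentence pairs in time polynomial in $n$. Their target sentences merely reorder the source words.

**Corollary 1.** *Let $G$ and $G^*$ be stochastic ITGs with $P$ word classes and the same distribution of sentence pairs.*

*(a) If $G$ satisfies (R1) and (R2), they have the same distribution of aligned pairs.*

*(b) If $G$ is nondegenerate and rigid, and $G^*$ is mixed with the same $K_\oplus$ and $K_\ominus$, they differ by a change of basis. They then have the same distribution of bracketed pairs.*

*Proof.* Run Algorithm 1 on exact expectations. By Step 2 applied to $G$, some draw has $Y$ of full rank. For either grammar, $T\mu^\top=U^\top$ forces its matrix $T$ to be invertible. So the same vectors are exact probes for both grammars in their primed bases.

Lemma 2 and the unitriangular system of Theorem 1 now determine $f'$ on all skeletons, alternating or not. Lemma 4 then determines the primed lexicon. This proves (a).

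For (b), the identity $D_\circ^{-1}Z_\circ^\top\mathrm{Out}_\circ\,g_\circ=\mathrm{Id}$ makes $g_\circ$ invertible for both grammars. In these bases they have the same $\bar B_\circ$. Their maps $J_\circ$ solve the same system (3), whose solution is unique by rigidity. □

Theorems 2(b) and 4 together give a bound with no singular values in it.

**Corollary 2.** *If $|\Sigma|,|\Delta|\ge208P$, then with probability $1-\delta$ a $\phi$-smoothed ITG is learned to $\ell_1$ error $\epsilon$ on bracketed pairs, using $(dK\Lambda\phi/\delta)^{O(\log^32K)}/\epsilon^2$ sentence pairs and operations.*

## 7. Discussion

We know of no earlier published algorithm that provably learns stochastic ITGs with latent categories from unaligned pairs. The idea that crossing alignments constrain brackets is due to Wu (1997), and Zhang et al. (2008) extract rules from the decomposition tree of an observed alignment. Defining categories by the contexts they fill follows Clark (2011). His class and ours are incomparable: his contains the subsequential functions, and ours contains transductions that are not functions.

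Factoring a matrix of context probabilities by its singular vectors is the standard spectral technique (Hsu et al., 2009; Bailly et al., 2010; Cohen et al., 2012). The versions for trees assume that the trees are observed. So does the synchronous version of Saluja et al. (2014), which takes its derivations from word alignments.

For hidden structure, Hsu et al. (2012) unmix parse trees in restricted monolingual models, and Clark & Fijalkow (2020) give consistent estimators for a class of grammars in which each nonterminal has an anchor word. Bailly et al. (2013a,b) express hidden trees and hidden finite-state alignments as rank minimisation problems, and solve convex relaxations of them.

Theorem 1 should be compared with the result of Baik & Rains (2001) that the permutations with no decreasing subsequence of length $r+1$ act independently on $(\mathbb R^r)^{\otimes n}$. Separable permutations have arbitrarily long monotone subsequences of both kinds, so that result does not apply to them. The set of all permutations is dependent as soon as $n>r$. The ITG constraint, introduced to make parsing efficient, is thus also what lets a bounded number of probes decode alignments of every length.

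The results have limits. The constants and exponents are far too large for practice. The hypothesis may have negative weights. Purely monotone recursion is excluded, and lexical rules have at most one word on each side. Theorem 2(a) gives no lower bound on $\sigma$, and the smoothed bound is only quasi-polynomial. Whether it can be made polynomial over a fixed vocabulary is open, as is the least number of colours for which Theorem 1 holds.

## References

Baik, J. and Rains, E. M. Algebraic aspects of increasing subsequences. *Duke Mathematical Journal*, 109, 2001.

Bailly, R., Habrard, A., and Denis, F. A spectral approach for probabilistic grammatical inference on trees. In *Proceedings of ALT*, 2010.

Bailly, R., Carreras, X., Luque, F. M., and Quattoni, A. Unsupervised spectral learning of WCFG as low-rank matrix completion. In *Proceedings of EMNLP*, pp. 624–635, 2013a.

Bailly, R., Carreras, X., and Quattoni, A. Unsupervised spectral learning of finite state transducers. In *Proceedings of NIPS*, pp. 800–808, 2013b.

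Beier, R. and Vöcking, B. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35, 2006.

Bose, P., Buss, J. F., and Lubiw, A. Pattern matching for permutations. *Information Processing Letters*, 65, 1998.

Clark, A. Inference of inversion transduction grammars. In *Proceedings of ICML*, 2011.

Clark, A. and Fijalkow, N. Consistent unsupervised estimators for anchored PCFGs. *Transactions of the ACL*, 8, 2020.

Cohen, S. B., Stratos, K., Collins, M., Foster, D. P., and Ungar, L. Spectral learning of latent-variable PCFGs. In *Proceedings of ACL*, pp. 223–231, 2012.

Hsu, D., Kakade, S. M., and Zhang, T. A spectral algorithm for learning hidden Markov models. In *Proceedings of COLT*, 2009.

Hsu, D., Kakade, S. M., and Liang, P. Identifiability and unmixing of latent parse trees. In *Proceedings of NIPS*, 2012.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. E., and Sellie, L. On the learnability of discrete distributions. In *Proceedings of STOC*, 1994.

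Markl, M. and Remm, E. (Non-)Koszulness of operads for n-ary algebras, galgalim and other curiosities. *Journal of Homotopy and Related Structures*, 10, 2015.

Mylonakis, M. and Sima'an, K. Learning probabilistic synchronous CFGs for phrase-based translation. In *Proceedings of CoNLL*, 2010.

Saluja, A., Dyer, C., and Cohen, S. B. Latent-variable synchronous CFGs for hierarchical translation. In *Proceedings of EMNLP*, pp. 1953–1964, 2014.

Sankar, A., Spielman, D. A., and Teng, S.-H. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28, 2006.

Wu, D. Stochastic inversion transduction grammars and bilingual parsing of parallel corpora. *Computational Linguistics*, 23(3):377–403, 1997.

Zhang, H., Gildea, D., and Chiang, D. Extracting synchronous grammar rules from word-level alignments in linear time. In *Proceedings of COLING*, 2008.
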